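# Functional Regularization in Polynomial Time: A Convexity Dichotomy for Label Savings

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data can prune a class of representations, and the theory of functional regularization turns this pruning into a saving of labels. That theory places no limit on computation. We determine when an efficient learner obtains the saving. We prove a dichotomy in the realizable setting for linear encoders of fixed width, with any semialgebraic auxiliary loss and any learnable head of fixed size. If the maximal zero sets of the loss are convex, the pruned sample bound is attained in polynomial time. Otherwise, there are distributions in dimension $d$ on which essentially two representations survive, and yet no polynomial-time learner, proper or not, succeeds with $d^{1-\delta}$ labels unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. Under the randomized exponential time hypothesis it needs $\Omega(d/\epsilon)$ labels, which is the cost of learning with no unlabeled data. We prove such lower bounds also for margin and triplet losses, masked self-supervision, two-sided disjunctions and co-training with linear separators. The last two give negative answers to questions of Blum and Balcan (2007), with the pruned class measured by its labelings or by covers.

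## 1 Introduction

Labels are expensive, so representations are commonly trained with an auxiliary task on unlabeled data. Garg and Liang [17], generalizing Balcan and Blum [6], explain the benefit by pruning. The auxiliary task rules out most representations, and labels are needed only to choose among the rest. Their labeled sample bound depends on the size of this pruned class.

The bound applies to a learner that solves a joint optimization problem over both kinds of data. This problem is usually not convex, and [17] leaves the role of optimization open. Blum and Balcan [9] asked in 2007 whether efficient algorithms attain such bounds.

Showing that the optimization problem is NP-hard does not answer this. A learner may use a surrogate loss, enlarge its model, or output a predictor of a different form. Labels also make the search easier: for linear classifiers, $O(d/\epsilon)$ of them reduce learning to linear programming. The question is therefore *"For which auxiliary tasks can an efficient learner save labels, and how many can it save?"*

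Our contribution is an answer for linear encoders. We allow several views of each input and a learnable head, such as a ReLU network of fixed size. Only two things can happen. If the maximal zero sets of the loss are convex, an efficient learner attains the pruned bound. If any one of them is not convex, an efficient learner saves at most a constant factor in the worst case, even among distributions whose unlabeled data determine the representation up to sign. This holds for all learning algorithms, under a standard worst-case complexity assumption.

One consequence concerns collapse. A self-supervised loss typically does not distinguish a representation from its negative, and it is designed to reject the zero representation. These two properties already rule out any polynomial saving in the worst case.

We first discuss related work and formulate the problem. We then present the dichotomy and apply the method to concrete examples. All proofs are in the appendix.

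## 2 Related Work

Statistical guarantees for auxiliary tasks include the general frameworks [6, 17] and analyses of self-training [24] and contrastive learning [20]. They assume that the training objective can be minimized. Efficient algorithms are known under extra conditions on the distribution. Examples are co-training of linear separators with views that are independent given the label [6], and two-sided disjunctions under a restriction on the data [5].

Gaps between the sample complexity of efficient and inefficient learners were first proved under cryptographic and average-case assumptions [15, 14]. For semi-supervised learning, [4] gives a low-degree lower bound for sparse Gaussian mixtures, and [16] gives a lower bound for learners that access a class through an ERM oracle.

The closest work is by Blanc, Koch, Strassle and Tan [8]. They obtain such gaps from worst-case assumptions, avoiding the barrier of [2], for supervised classes built from NP verifiers. They rule out logarithmically many samples if $\mathsf{RP}\ne\mathsf{NP}$, and need exponential hardness for polynomial gaps. They ask whether the method extends to well-studied problems and other settings. We use their idea of enumerating the labels for our linear lower bound. Our results concern standard auxiliary tasks, classify a whole family of them, and give a nearly linear bound from $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ alone.

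That last bound adapts the idea behind the small circuits for membership comparable sets [1, 22]. A boundary at convexity is known for deciding semialgebraic constraints that extend linear programming [11]. Forcing signs by a tight norm inequality is familiar from geometric hardness proofs such as [18]. The argument in Appendix B.3 is related to flat extensions of moment matrices [13].

## 3 Problem Formulation

We use the notation of [17]. A predictor is $f\circ h$, with a representation $h\in\mathcal H$ and a prediction function $f\in\mathcal F$. An auxiliary task has a class $\mathcal G$ of regularization functions, or *heads*, and a loss $L_r(h,g;x)\in[0,1]$. For a distribution $\mathcal D$ with marginal $\mathcal D_X$, the pruned class is
$$\mathcal H(\tau)=\Big\{h\in\mathcal H:\ \min_{g\in\mathcal G}\mathbb E_{x\sim\mathcal D_X}L_r(h,g;x)\le\tau\Big\}.$$
An *instance* is a distribution $\mathcal D$ for which some target $(f^*,h^*,g^*)$ has $y=f^*(h^*(x))$ and $L_r(h^*,g^*;x)=0$ almost surely. The input dimension is $d$.

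A learner is a randomized algorithm that receives $m_\ell$ labeled examples and can draw unlabeled ones. It may output any predictor $\hat y$, and its running time includes evaluating $\hat y$. Real inputs can be read to any precision, at a cost polynomial in the number of digits. The error of $\hat y$ is $\Pr[|\hat y(x)-y|\ge1/2]$, which is the usual error for labels in $\{0,1\}$. The learner *achieves error $\epsilon$* on a class of instances if, on each of them with $d$ large enough, its error is at most $\epsilon$ with probability at least $0.9$.

The randomized exponential time hypothesis (rETH) states that, for some $a>0$, no randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{an})$.

**Definition 1.** A class of instances *permits no polynomial saving* if (a) holds. It *permits no saving* if both (a) and (b) hold.

- (a) Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, for every $\delta>0$, no polynomial-time learner achieves error $1/100$ with $d^{1-\delta}$ labels.
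- (b) Under rETH there is $c>0$ such that, for every rational $\epsilon\in(0,c)$, no learner running in time $2^{cd}$ achieves error $\epsilon$ with $cd/\epsilon$ labels.

When the label is a halfspace in $O(d)$ dimensions, linear programming and the majority vote of [19] achieve error $\epsilon$ with $O(d/\epsilon)$ labels and no unlabeled data. In that case (b) is tight. This covers every task below except the one in Section 5.1.

A lower bound is informative when the pruned class is small. One way to express this is the following.

**Definition 2.** An instance is *rigid* if every point in the support of $\mathcal D_X$ has mass at least $d^{-2}$, and the predictors $f\circ h$ with $h\in\mathcal H(0)$, restricted to the support, span a space of dimension at most $3$.

Without a time limit, $O(1/\epsilon)$ labels suffice on a rigid instance. Indeed, $O(d^2\log d)$ unlabeled examples reveal the support and hence the span. Among $m_\ell+1$ examples, at most three have an evaluation functional outside the span of the others. So a consistent function in the span has expected error at most $3/(m_\ell+1)$.

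## 4 Efficient Functional Regularization: A Dichotomy

All matrix norms are Frobenius norms. A set or function is *semialgebraic* if it can be defined by finitely many polynomial inequalities, here with rational coefficients.

**Definition 3.** A *linear auxiliary task* consists of integers $r,k$, a compact semialgebraic set $\mathcal G$, and a continuous semialgebraic function $\rho:\mathcal G\times\mathbb R^{r\times k}\to[0,1]$ that is Lipschitz in its second argument. None of these depends on $d$. An input is $x=(X,B)$, where the columns of $X\in\mathbb R^{d\times k}$ are $k$ views and $B\in\mathbb R^{r\times k}$ is an offset. We set
$$h_W(x)=WX,\qquad L_r(h_W,g;x)=\rho(g,WX+B),\qquad f_{V,b}(Z)=\mathbf 1[\langle V,Z\rangle+b>0],$$
where $W\in\mathbb R^{r\times d}$ and $\|W\|,\|V\|\le1$.

The offset carries side information, such as a reconstruction target or the output of a frozen model. An instance has *parameters* $(\gamma,\Lambda,\Lambda')$, with $\gamma\le1\le\Lambda$, if almost surely
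$$\|X\|\le\Lambda,\qquad \|B\|\le\Lambda',\qquad (2y-1)(\langle V^*,W^*X\rangle+b^*)\ge\gamma.$$

**Definition 4.** The *zero set* of a head $g$ is $R_g=\{Z:\rho(g,Z)=0\}$. It is *maximal* if it is not strictly contained in another zero set. The task is *convex* if every maximal zero set is convex.

### 4.1 Instantiations

We describe each task by its zero sets. One can always take $\rho$ to be the truncated distance to the set of accepted pairs $(g,Z)$. We write $Z_i$ for the columns of $Z$.

**Consistency and norm penalties.** Invariance to augmentation asks for $Z_1=Z_2$, or for $\|Z_1-Z_2\|\le g$. A norm constraint asks for $\|Z\|\le g$. These tasks are convex.

**Margins and confident predictions.** The transductive SVM has $r=k=1$ and asks for $|Z|\ge1$. This task is not convex.

**Contrastive and triplet losses.** The triplet loss with a learnable margin $g\in[1,2]$ asks for $\|Z_1-Z_2\|^2+g\le\|Z_1-Z_3\|^2$. This task is not convex.

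**Projection heads.** Any of these conditions can be applied after a ReLU network of fixed size with bounded weights $g$. The result is again a linear auxiliary task.

### 4.2 Label Complexity Analysis

Let $\mathcal N_{\mathcal H(\tau)}(a)$ be the number of balls of radius $a$ needed to cover the pruned class in parameter space. This is the measure of size used in [17, Theorem 2].

**Convex Tasks.** Here the pruned bound is attained efficiently.

**Theorem 1.** *For every convex task there is a learner that, given $\tau\in(0,1)$ and the parameters, achieves error $\epsilon$ whenever*
$$m_\ell\ \ge\ \frac C\epsilon\left[\ln\mathcal N_{\mathcal H(\tau)}\Big(\frac{\gamma}{8\Lambda}\Big)+\ln\frac{2\Lambda}{\gamma}\right].\tag{1}$$
*The constant $C$ depends only on the task. The running time is polynomial in $d,m_\ell,\Lambda,\Lambda',1/\gamma$ and $1/\tau$.*

The proof lists polynomially many approximate zero sets and solves a convex program for each.

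**Non-convex Tasks.** Our main result is the converse.

**Theorem 2.** *For every task that is not convex there is a constant $C$ such that the instances with parameters $(1/C,\,C\sqrt d,\,d^C)$ and*
$$\mathcal N_{\mathcal H(d^{-C})}\Big(\frac{\gamma}{8\Lambda}\Big)\le2$$
*permit no saving.*

On these instances the right side of (1) is $O(\log d/\epsilon)$, while under rETH efficient learners need $\Theta(d/\epsilon)$ labels. In particular, if $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, then **the bound (1) is attainable in polynomial time if and only if the task is convex.**

The geometric reason is that every closed non-convex set can simulate a bit. By intersecting shifted and reflected copies of it, we obtain a set with exactly two points of least norm, $A$ and $-A$. The norm bound on $W$ then forces each of many blocks of the representation to be one of these two points.

**Tasks That Reject Collapse.** For the usual self-supervised losses, offsets are not needed.

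**Theorem 3.** *Suppose that no zero set contains $0$, and some zero set contains a pair $\{Z,-Z\}$. Then the rigid instances with $B=0$ permit no polynomial saving.*

This covers the margin and triplet losses of Section 4.1, the latter at every fixed width $r$.

**Constant Regularization Threshold.** The threshold in Theorem 2 shrinks with $d$, and the target meets the norm bound exactly. Hardness survives constant slack in both.

**Theorem 4.** *Fix a task that is not convex and $\eta>0$. There are constants $\tau,C>0$ such that the following class permits no polynomial saving. It consists of the instances with parameters $(1/C,\,C\sqrt d,\,C)$ in which every $W$ with $\|W\|^2\le1+\tau$ and regularization loss at most $\tau$ satisfies*
$$\Pr\big[\|h_W(x)-s\,h^*(x)\|>\eta\big]\le\eta\quad\text{for some }s\in\{\pm1\}.$$

### 4.3 Discussions

**Why do a few labels not rescue the optimization?** Place many independent copies of a search problem side by side. A learner with $d^{1-\delta}$ labels sees no label from most copies, but must predict well on them. The labels of the other copies can be stored as advice. So a polynomial saving yields a small circuit that solves the search problem with no labels at all.

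Our lower bounds hold even if the learner is given $\mathcal D_X$ explicitly. They also hold if it adaptively chooses which support points to label, with $cd$ in place of $cd/\epsilon$.

**Is a complexity assumption needed?** Yes. For the two-sided disjunctions of Section 5.2, fitting both losses is an NP search problem. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, then polynomial-size circuits learn the rigid instances with $O(1/\epsilon)$ labels. Our proof of (a) also applies to circuits, so for them the assumption is necessary and sufficient.

**When can a non-convex task still help?** The theorems concern the worst case among distributions with a small pruned class. Further assumptions on the data can make a non-convex task useful, and our results show that some such assumption is required.

The dichotomy does not cover tasks with positive optimal loss or heads that grow with $d$. The linear auto-encoder, which PCA solves, is such a task. We also do not claim that convex tasks attain bounds finer than (1).

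## 5 Applying the Lower Bound to Concrete Examples

The method extends beyond Definition 3. The following examples have no offsets.

### 5.1 An Example via Masked Self-supervision

**The Task.** We take the model of [17, Section 5.2] with two hidden units. An input is $x=(x_1,v)$, where $x_1$ is masked. The representation is $h_W(x)=((w_1^\top v)^2,(w_2^\top v)^2)$ with $\|w_i\|\le1$. The prediction functions are $f_a(\phi)=a^\top\phi$ with $\|a\|\le1$. The regularization loss is $(x_1-\|Wv\|^2)^2$, truncated at $1$.

**Theorem 5.** *The rigid instances of this task with $\mathcal H(0)=\{h_{OW^*}:O\in\mathbb R^{2\times2}\text{ orthogonal}\}$ permit no saving.*

**Data Property.** Garg and Liang derive a pruned class of this same form when the rows of $W^*$ are the top eigenvectors of $\mathbb E[vv^\top]$. Under that assumption PCA finds the class. Theorem 5 shows that the form of the pruned class alone gives an efficient learner no such guarantee.

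### 5.2 Two Examples of Blum and Balcan

In both examples the representation is itself the classifier, and the loss is $0$ or $1$.

**Two-sided Disjunctions.** A hypothesis declares each of $d$ features positive, negative or neutral. An input is a set of features, and its label is $1$ if it contains a positive feature. The loss is zero if the input contains a non-neutral feature and all its non-neutral features have the same sign.

**Co-training with Linear Separators.** An input is a pair $(v,v')$ of vectors in $\mathbb R^d$. A hypothesis $w$ gives it the label $\mathbf 1[w^\top v>0]$. The loss is zero if this equals $\mathbf 1[w^\top v'>0]$.

**Theorem 6.** *The following hold for both tasks, where $y^*$ denotes the target classifier.*

1. *The rigid instances in which every $h\in\mathcal H(0)$ labels the support as one of $0,\,1,\,y^*,\,1-y^*$ permit no saving.*
2. *For every $\eta>0$ there is a constant $\tau>0$ such that the instances in which every $h\in\mathcal H(\tau)$ is within error $\eta$ of one of these four functions permit no polynomial saving.*

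Blum and Balcan [9] ask for efficient learners whose number of labels is polynomial in $1/\epsilon$ and the logarithm of the size of the pruned class. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, the answer is negative, whether size means the number of labelings or the size of a cover.

Some such reading of size is needed. Counted as descriptions, at least $2^{\lfloor\epsilon d\rfloor}$ two-sided disjunctions always have loss at most $\epsilon$, so a supervised learner would already qualify. To see this, select one feature from each input, make any subset of the $\lfloor\epsilon d\rfloor$ least often selected features neutral, and make all others positive.

## 6 Conclusion

For linear encoders in the realizable setting, convexity of the maximal zero sets decides whether the pruned sample bound can be attained efficiently. Without it, the worst-case saving is at most a constant factor. Two open directions are to classify tasks with positive optimal loss, and to find the weakest conditions on the data under which non-convex tasks help.

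## Broader Impact

This work is theoretical. Its lower bounds describe worst cases and do not predict the performance of self-supervised methods on any particular dataset.

## References

[1] A. Amir, R. Beigel, W. Gasarch. Some connections between bounded query classes and non-uniform complexity. *Information and Computation*, 2003.

[2] B. Applebaum, B. Barak, D. Xiao. On basing lower-bounds for learning on worst-case assumptions. *FOCS*, 2008.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.

[4] E. Azar, B. Nadler. Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. arXiv:2409.03335, 2024.

[5] M.-F. Balcan, C. Berlind, S. Ehrlich, Y. Liang. Efficient semi-supervised and active learning of disjunctions. *ICML*, 2013.

[6] M.-F. Balcan, A. Blum. A discriminative model for semi-supervised learning. *JACM*, 2010.

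[7] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

[8] G. Blanc, C. Koch, C. Strassle, L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

[9] A. Blum, M.-F. Balcan. Open problems in efficient semi-supervised PAC learning. *COLT*, 2007.

[10] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[11] M. Bodirsky, P. Jonsson, T. von Oertzen. Essential convexity and complexity of semi-algebraic constraints. *Logical Methods in Computer Science*, 2012.

[12] C. Calabro, R. Impagliazzo, V. Kabanets, R. Paturi. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *JCSS*, 2008.

[13] R. Curto, L. Fialkow. Solution of the truncated complex moment problem for flat data. *Memoirs of the AMS*, 1996.

[14] A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NeurIPS*, 2013.

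[15] S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 2000.

[16] S. Dughmi, A. F. Pour. Relatively smart II: tractable or semi-supervised instance-optimal learning. arXiv:2609.10886, 2026.

[17] S. Garg, Y. Liang. Functional regularization for representation learning: a unified theoretical perspective. *NeurIPS*, 2020.

[18] V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 2016.

[19] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.

[20] J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

[21] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

[22] M. Ogihara. Polynomial-time membership comparable sets. *SIAM Journal on Computing*, 1995.

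[23] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.

[24] C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*, 2021.

# Appendix

## A From Satisfiability to Label Complexity

### A.1 Predicting a Solution from a Few of Its Bits

Truth values are $\pm1$. A *marked formula* of size $M$ has clauses $C_1,\dots,C_M$, each with three literals, and marked variables $i_1,\dots,i_M$. Repetitions are allowed, and every variable occurs in a clause. The formula comes with a hidden satisfying assignment $z$. We call it

- *unique* if $z$ is its only satisfying assignment;
- *$\sigma$-sound* if, for all $\xi\ge0$, every assignment violating at most $\xi M$ clauses differs from $z$ at $i_t$ for at most $\xi M/\sigma$ indices $t$;
- *$\delta$-split* if it is a union of blocks on disjoint variables, each with at most $M^\delta$ clauses.

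A *$(q,\kappa)$-predictor* receives the clauses and marks, and adaptively reads at most $q$ bits of $z$. With probability at least $3/4$, it guesses $z_{i_1},\dots,z_{i_M}$ with at most $\kappa M$ mistakes. It is only required to work for large $M$.

**Lemma 7.** *There is an absolute constant $\sigma\in(0,1)$ for which the following hold.*

*(a) Let $\delta\in(0,1)$. Suppose there is a polynomial-time $(M^{1-\delta},1/20)$-predictor for the unique $\delta$-split formulas, or one for the $\sigma$-sound $\delta$-split formulas. Then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

*(b) Under rETH there is a rational $\kappa>0$ such that no $(\kappa M,\kappa)$-predictor for unique formulas runs in time $2^{\kappa M}$.*

*Proof.* (a) A *question* is a pair $(\psi,i)$, where $\psi$ is a uniquely satisfiable 3-CNF with $n$ clauses and $i$ is one of its variables. The *answer* is the value of $i$ in the solution. There are $2^{O(n\log n)}$ questions. SAT has a randomized polynomial-time reduction to finding the solutions of such formulas [23]. So it suffices to build polynomial-size circuits that answer all questions.

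We first map each question in polynomial time to a block with $M_0=\mathrm{poly}(n)$ clauses. All marks of the block are one variable, whose value in every satisfying assignment is the answer. In the unique case the block is $\psi$ itself.

In the sound case we use the PCP theorem [3]. It gives a polynomial-time map between 3-CNFs that preserves satisfiability, and sends unsatisfiable formulas to formulas in which every assignment violates at least a fixed fraction $\sigma_0$ of the clauses. Apply it to $\psi$ with $i$ set to true and to false, obtaining $G_+$ and $G_-$ on disjoint variables. Exactly one of them is satisfiable. Repeat clauses so that both have the same size, depending only on $n$. This loses at most a factor $2$ in $\sigma_0$.

Take a new marked variable $o$. Add $\neg o$ to each clause of $G_+$ and $o$ to each clause of $G_-$. Split each resulting clause into two 3-clauses with a fresh variable. The block is satisfiable, and an assignment with the wrong value of $o$ violates at least a fraction $\sigma=\sigma_0/8$ of it. Fix one satisfying assignment for each block.

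Now let $\mu$ be any distribution on questions. Draw $K=(20M_0)^{\lceil1/\delta\rceil}$ questions independently, and join their blocks on disjoint variables. The result has size $M=KM_0$. It is $\delta$-split, and it is unique or $\sigma$-sound as required. The predictor reads at most $(KM_0)^{1-\delta}\le K/20$ bits.

Choose $t\in[M]$ uniformly and independently. With probability at least $3/4-1/20-1/20=0.65$, the guess for $i_t$ is correct and no bit of the block containing $C_t$ is read. By averaging, we can fix $t$, the coins, and all other blocks with their assignments, while keeping this probability. The remaining question still has distribution $\mu$. Simulating the predictor, and stopping if it reads from the remaining block, gives a polynomial-size circuit that is correct with probability at least $0.65$ under $\mu$.

Since $\mu$ was arbitrary, the minimax theorem gives a distribution on such circuits that is correct with probability at least $0.65$ on every question. By Hoeffding's inequality and a union bound, some majority of $O(n\log n)$ of these circuits answers all questions.

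(b) By [12], rETH gives $a>0$ such that no randomized algorithm decides in time $O(2^{an})$ whether a 3-CNF on $n$ variables has one solution or none. The sparsification lemma [21] writes such a formula, in time $2^{an/4}\mathrm{poly}(n)$, as a disjunction of at most $2^{an/4}$ 3-CNFs on the same variables. Each has at most $\Delta n$ clauses, for an integer $\Delta=\Delta(a)$. If the original formula is uniquely satisfiable, so is one of these.

For each of them, repeat clauses to reach $M=\Delta n$, and mark each variable $\Delta$ times. Draw coins for the predictor, and run it for $2^{\kappa M}$ steps on every possible sequence of replies to its reads. For each output, try every way of changing at most $\kappa M$ guesses, and check for a satisfying assignment. This finds the solution, if there is one, with probability at least $3/4$. The time is
$$2^{an/4+(2\kappa+H_2(\kappa))\Delta n}\,\mathrm{poly}(n),$$
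where $H_2$ is the binary entropy. For small $\kappa$ this is $O(2^{an})$, a contradiction. ∎

### A.2 Encodings

An *encoding* computes from the clauses and marks, in polynomial time, inputs $x^{(0)},\dots,x^{(M)}$ and lists of inputs $E_1,\dots,E_M$ of a common length $n_E$. The dimension satisfies $d\ge M$, after adding unused coordinates if necessary. We require a target, depending on $z$, such that:

- its regularization loss is zero on all these inputs;
- the label of $x^{(0)}$ is $1$, and the label of $x^{(t)}$ is $(1+z_{i_t})/2$;
- each label can be computed efficiently from at most $C_0$ bits of $z$, for a constant $C_0$.

For rational constants $0<\nu\le p\le1/2$, the encoding defines an instance with marginal
$$\mathcal D_X=(1-p-\nu)\,\delta_{x^{(0)}}+\frac pM\sum_{t=1}^M\delta_{x^{(t)}}+\frac{\nu}{Mn_E}\sum_{t=1}^M\sum_{x\in E_t}\delta_x,\tag{2}$$
where $\delta_x$ is the point mass at $x$.

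**Lemma 8.** *A learner that achieves error $\epsilon$ on these instances with $m_\ell$ labels gives a $(20C_0pm_\ell,\ \epsilon/p)$-predictor. Its running time grows by a factor $\mathrm{poly}(M)$.*

*Proof.* Simulate the learner on (2), reading bits of $z$ to label the examples other than $x^{(0)}$. By Markov's inequality there are at most $20pm_\ell$ such examples with probability at least $0.9$. Stop if there are more. Guess $z_{i_t}$ by rounding the prediction at $x^{(t)}$. Error at most $\epsilon$ means at most $\epsilon M/p$ wrong guesses. The success probability is at least $0.8$, which leaves room for sampling (2) approximately with fair coins. ∎

We use two consequences of Lemmas 7 and 8.

**Property (a).** Suppose that, for every small $\delta$, we can encode one of the two families in Lemma 7(a) with $d\le M^{1+O(\delta)}$. Then the resulting instances, with $p=1/5$, satisfy Definition 1(a). Indeed $\epsilon/p=1/20$, and for a given $\delta_0>0$ we have $4C_0d^{1-\delta_0}\le M^{1-\delta}$ when $\delta$ is small and $M$ is large.

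**Property (b).** Suppose that we can encode all unique formulas with $d=O(M)$. Then the resulting instances, with $p=\epsilon/\kappa$, satisfy Definition 1(b). Indeed, $cd/\epsilon$ labels lead to at most $20C_0cd/\kappa\le\kappa M$ reads, and the time is at most $2^{\kappa M}$, when $c$ is small.

### A.3 Clauses as Linear Equations

Introduce an unknown $\zeta_0$, an unknown $\zeta_i$ for each variable, and unknowns $u_t,v_t$ for each clause. Read the literals $\ell_{t1},\ell_{t2},\ell_{t3}$ of $C_t$ as terms $\pm\zeta_i$, and impose
$$\ell_{t1}+\ell_{t2}+\ell_{t3}=2\zeta_0+u_t+2v_t.\tag{3}$$
Suppose all unknowns are $\pm1$ and $\zeta_0=1$. The right side takes the four distinct values $-1,1,3,5$. So (3) is solvable in $(u_t,v_t)$ exactly when $C_t$ is satisfied, and then in exactly one way. Thus $z$ extends to a sign solution $s^*$ with $\zeta_0=1$. For a unique formula, the only sign solutions are $\pm s^*$.

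## B Proofs for Linear Auxiliary Tasks

Let the integer $L\ge1$ bound the Lipschitz constant of $\rho$.

### B.1 Convex Tasks

*Proof of Theorem 1.* Every zero set lies in a maximal one. This follows from Zorn's lemma, because the sets $\{g:R\subseteq R_g\}$, for $R$ in a chain of zero sets, are nested, compact and nonempty. So we may assume that $R_{g^*}$ is maximal. We may also assume $|b^*|\le2\Lambda$.

**Listing the heads.** Put $\theta=\tau/(8L)$. Cover the ball of radius $\Lambda+\Lambda'$ in $\mathbb R^{r\times k}$ by a grid of polynomially many cubes of diameter at most $\theta$. For a head $g$ with maximal zero set, let $\widehat R_g$ be the convex hull of the grid points within distance $\theta$ of $R_g$. Then $\widehat R_g$ contains the part of $R_g$ in the ball. Since $R_g$ is convex, every point of $\widehat R_g$ is within $\theta$ of $R_g$.

By quantifier elimination, maximality and the selection of grid points are determined by the signs of polynomially many polynomials in $g$ of bounded degree. In fixed dimension, their realizable sign patterns can be listed in polynomial time [7]. So we can list all nonempty polytopes $\widehat R_g$. For the analysis, fix one representative head for each.

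**The algorithm.** Let $\mathcal F_0$ be a grid of $(2\Lambda/\gamma)^{O(1)}$ pairs $(V,b)$ with $\|V\|\le1$, fine enough that one of them has margin $3\gamma/4$ with $W^*$. Let $S$ and $U$ be the labeled and unlabeled samples. For each listed polytope and each $(V,b)\in\mathcal F_0$, minimize over $\|W\|\le1$ the convex $\Lambda$-Lipschitz function
$$\max\Big\{\max_{(x,y)\in S}\big[\tfrac{3\gamma}4-(2y-1)(\langle V,WX\rangle+b)\big],\ \max_{x\in U}\operatorname{dist}(WX+B,\widehat R_g)\Big\}.$$
One of the minima is zero. So projected subgradient descent finds, in polynomial time, a choice with value at most $\min(\gamma/4,\theta)$. Return $f_{V,b}\circ h_W$. It has margin at least $\gamma/2$ on $S$. With the representative head, it has regularization loss at most $2L\theta=\tau/4$ on each point of $U$.

**Generalization.** Apply Hoeffding's inequality with deviation $\tau/4$ to all representative heads and a $\tau/(4L\Lambda)$-net of the unit ball. Polynomially many unlabeled examples then give $h_W\in\mathcal H(\tau)$ with probability at least $0.95$.

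Fix a minimal cover of $\mathcal H(\tau)$ of radius $\gamma/(8\Lambda)$. The center $W'$ nearest to $W$ changes every score by at most $\gamma/8$, so it has margin greater than $\gamma/4$ on $S$. Call a pair of a center and an element of $\mathcal F_0$ *bad* if its margin is at most $\gamma/4$ with probability more than $\epsilon$. A bad pair has margin greater than $\gamma/4$ on all of $S$ with probability at most $e^{-\epsilon m_\ell}$. By (1) and a union bound, no bad pair does so, with probability at least $0.95$. The returned predictor then has error at most $\epsilon$. ∎

### B.2 Non-convex Tasks

**Lemma 9.** *Let $R\subseteq\mathbb R^{r\times k}$ be closed and not convex. There are $A\ne0$ and a finite nonempty set $\mathcal B$ such that the points of least norm in*
$$Q=\{Z:\ B+Z\in R\text{ and }B-Z\in R\text{ for all }B\in\mathcal B\}$$
*are exactly $A$ and $-A$.*

*Proof.* Some two points of $R$ have their midpoint outside $R$. Start with $\mathcal B$ consisting of this midpoint. Then $Q$ is closed, symmetric and nonempty, and $0\notin Q$. Let $Q_{\min}$ be its set of points of least norm.

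Suppose $Q_{\min}$ contains $A_1$ and $A_2\ne\pm A_1$. Put $Y=(A_1+A_2)/2\ne0$, and replace $\mathcal B$ by $\{B\pm Y:B\in\mathcal B\}$. The new set is $Q'=\{Z:Y+Z,\,Y-Z\in Q\}$. For $Z\in Q'$,
$$2\|Y\|^2+2\|Z\|^2=\|Y+Z\|^2+\|Y-Z\|^2\ge2\|A_1\|^2.$$
Equality holds at the nonzero point $(A_1-A_2)/2\in Q'$. So $0\notin Q'$, and every $Z\in Q'_{\min}$ has $Y\pm Z\in Q_{\min}$. Such a $Z$ lies in the span of $Q_{\min}$ and is orthogonal to $Y$. Since $Y$ also lies in that span, the span of $Q'_{\min}$ has smaller dimension. The process therefore stops after fewer than $rk$ steps. ∎

Fix a head $g^*$ whose zero set $R$ is maximal and not convex, and apply Lemma 9. Every choice is made from a nonempty set defined by polynomial inequalities with algebraic coefficients. So $g^*$, $A$ and $\mathcal B$ can be taken to have algebraic entries.

**Stability.** On the compact set $\mathcal G\times\{\|Z\|\le2\|A\|\}$, define
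$$\Phi(g,Z)=\sup_{P\in R}\frac{\rho(g,P)}{1+\|P\|}+\max_{B\in\mathcal B,\ \pm}\rho(g,B\pm Z)+\Big(\frac{\|Z\|^2}{\|A\|^2}-1\Big)_+.$$
This function is semialgebraic over the reals. It is continuous, since the first term is a uniform limit of maxima over compact sets. If $\Phi(g,Z)=0$, then $R\subseteq R_g$, so $R_g=R$ by maximality, and Lemma 9 gives $Z=\pm A$.

The Łojasiewicz inequality [10, Section 2.6] concerns continuous semialgebraic functions $F_1,F_2$ on a compact semialgebraic set. If $F_2$ vanishes wherever $F_1$ does, then $|F_2|\le C_1|F_1|^\alpha$ for some $C_1,\alpha>0$. Hence
$$\operatorname{dist}(Z,\{\pm A\})\le C_1\|A\|\,\Phi(g,Z)^\alpha.\tag{4}$$

**The encoding.** Fix a rational $\xi\in(0,1/20]$, and put $\theta=\xi^{C_2}$ for a large integer $C_2$ depending only on the task. Choose $\mathcal P\subseteq R$ so that every point of $R$ of norm at most $1/\theta$ is within $\theta/L$ of $\mathcal P$. Taking one algebraic point from each cell of a fine grid that meets $R$ does this in time $\mathrm{poly}(1/\theta)$ [7].

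For each clause $t$, list seven unknowns of (3): $\zeta_0$, the three variables of $C_t$, $u_t$, $v_t$ and $\zeta_{i_t}$. This gives $N=7M$ coordinates. The real solutions of (3) form a subspace $\mathcal L\subseteq\mathbb R^N$, in which coordinates carrying the same unknown are equal. We regard $s^*$ as an element of $\mathcal L$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$. It is rational and computable in polynomial time.

Put $d=Nk$ and $\lambda=\sqrt N\|A\|$. Write $W=(W_1,\dots,W_N)$ with blocks in $\mathbb R^{r\times k}$, and define
$$X_j=\lambda\,(\Pi e_j)\otimes I_k,\qquad Z^{(j)}=WX_j=\lambda\sum_l\Pi_{lj}W_l.$$
For every $W$, the matrices $Z^{(j)}$ satisfy all the linear equations of $\mathcal L$. Moreover, $\overline W=(Z^{(1)},\dots,Z^{(N)})/\lambda$ is an orthogonal projection of $W$, so
$$\frac1N\sum_j\|Z^{(j)}\|^2\le\|A\|^2\|W\|^2.\tag{5}$$

The list $E_t$ contains the inputs $(\pm X_j,B)$, for the seven coordinates $j$ of clause $t$ and all $B\in\mathcal B$. It also contains $(0,P)$ for all $P\in\mathcal P$. Thus $n_E=\mathrm{poly}(1/\xi)$. Fix $B_1\in\mathcal B$. The inputs $x^{(0)}$ and $x^{(t)}$ are $(X_j,B_1)$, for a coordinate $j$ carrying $\zeta_0$ and $\zeta_{i_t}$ respectively.

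The target has head $g^*$ and blocks $W^*_j=s^*_jA/\lambda$. Then $\|W^*\|=1$ and $W^*X_j=s_j^*A$, so all losses vanish. Take $V^*=A/\|A\|$ and $b^*=\|A\|/2$. The labels are then as required in Appendix A.2. The margin is at least $\|A\|/2$, we have $\|X_j\|\le\|A\|\sqrt d$, and the offsets have norm $O(1/\theta)$.

**Lemma 10.** *Let $\tau=\nu\theta^2/n_E$. Suppose $\|W\|^2\le1+\tau$, and some head $g$ gives $W$ loss at most $\tau$ under (2). Then all but $\xi N$ of the matrices $Z^{(j)}$ are within $\xi\|A\|$ of $A$ or $-A$.*

*Proof.* By Markov's inequality, at most a fraction $\theta$ of the lists contain an input with loss above $\theta$. Call the coordinates of the other clauses *clean*. Put $n_j=\|Z^{(j)}\|^2/\|A\|^2$.

Every list contains all inputs $(0,P)$, so $\rho(g,P)\le\theta$ on $\mathcal P$. The first term of $\Phi$ is therefore at most $2\theta$. So a clean coordinate with $n_j\le4$ has
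$$\Phi(g,Z^{(j)})\le3\theta+(n_j-1)_+.$$
By (4), every clean coordinate has $n_j\ge1-2C_1(3\theta)^\alpha$. By (5), the average of the $n_j$ is at most $1+\theta$. Hence
$$\frac1N\sum_j(n_j-1)_+\le\theta+\frac1N\sum_j(1-n_j)_+\le2\theta+2C_1(3\theta)^\alpha=:\omega.$$
All but a fraction $\theta+\sqrt\omega$ of the coordinates are therefore clean and have $n_j\le1+\sqrt\omega$. By (4), their matrices are within $C_1(3\theta+\sqrt\omega)^\alpha\|A\|$ of $\pm A$. For $C_2$ large, both $\theta+\sqrt\omega$ and $C_1(3\theta+\sqrt\omega)^\alpha$ are at most $\xi$. ∎

**Decoding.** For such a $W$, give each unknown the sign $\hat s$ for which $\hat sA$ is nearest to its matrix. Call a clause *good* if all seven of its matrices are within $\xi\|A\|$ of $\pm A$. At most $7\xi M<M$ clauses are not good.

The matrices satisfy (3) exactly. The coefficients of (3) are integers whose absolute values sum to at most $8$, and $8\xi<1$. So the signs satisfy (3) on each good clause. Therefore the assignment $\hat z_i=\hat s_0\hat s_i$ satisfies every good clause.

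*Proof of Theorem 2.* Use unique formulas, with $\xi=N^{-2}$ and $\nu=p$. The encoding takes polynomial time and has $d=O(M)$. For a suitable $C$ and large $d$, the parameters are as stated and $\tau\ge d^{-C}$.

Let $h_W\in\mathcal H(\tau)$. Since $\xi N<1$, every clause is good, so $\hat s=\hat s_0s^*$. It follows that $\|\overline W-\hat s_0W^*\|\le\xi$, and then
$$\|W-\overline W\|^2=\|W\|^2-\|\overline W\|^2\le1-(1-\xi)^2\le2\xi.$$
These two differences are orthogonal, so $\|W-\hat s_0W^*\|\le\sqrt3/N$. For large $N$ this is less than $\gamma/(8\Lambda)$, which is of order $N^{-1/2}$. Thus two balls cover $\mathcal H(\tau)$. Properties (a) and (b) of Appendix A.2 finish the proof. ∎

*Proof of Theorem 4.* Use $\sigma$-sound formulas, with $p=1/5$ and constants $\xi,\nu$. Then $\tau$ and the offset bound are constants. The assignment $\hat z$ violates at most $7\xi M$ clauses, so it is wrong on at most $7\xi M/\sigma$ marks. Hence
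$$\|h_W(x^{(t)})-\hat s_0h^*(x^{(t)})\|\le\xi\|A\|$$
for all but $14\xi M/\sigma$ indices $t\ge1$. This also holds for $t=0$, since some clause is good. The exceptional inputs have mass at most $\nu+14\xi/\sigma$. Choose $\nu$ and $\xi$ so that this mass and $\xi\|A\|$ are at most $\eta$, and apply Property (a). ∎

### B.3 Tasks That Reject Collapse

*Proof of Theorem 3.* Choose $(g^*,A)$ to minimize $\|A\|$ subject to $\{A,-A\}\subseteq R_{g^*}$. The minimum exists by compactness, it is positive by assumption, and we may take the minimizer algebraic. Put $n=rk$.

**The encoding.** Take a unique $\delta$-split formula. Call a set $T$ of variables *small* if it lies in one block and $|T|\le n+2$. Let $\Omega_T$ be the set of assignments to $T$ that satisfy all clauses whose variables lie in $T$.

Use one coordinate for each $\pm1$-valued function $F$ of the variables that depends only on a small set. There are $N\le M^{1+O(\delta)}$ coordinates. Define $\mathcal L\subseteq\mathbb R^N$ by imposing, for each small $T$, every linear relation that holds on $\Omega_T$ among the functions depending only on $T$. The vector $s^*=(F(z))_F$ lies in $\mathcal L$.

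Define $X_F$ and the target from $\mathcal L$, $s^*$ and $A$ as in Appendix B.2. Every list $E_t$ consists of all inputs $(\pm X_F,0)$. The inputs $x^{(0)}$ and $x^{(t)}$ correspond to the constant function $\mathbf 1$ and to the variable $i_t$. This is an encoding, and every input has mass at least $\nu/(2N)\ge d^{-2}$ for large $d$.

**Rigidity.** Let $h_W\in\mathcal H(0)$ and $Z^{(F)}=WX_F$. Then $\|Z^{(F)}\|\ge\|A\|$ by the choice of $A$, and (5) forces equality for every $F$. By the definition of $\mathcal L$, for each small $T$ there are matrices $Y_{T,a}$ with
$$Z^{(F)}=\sum_{a\in\Omega_T}F(a)\,Y_{T,a}\qquad\text{for all $F$ depending only on $T$.}$$
Every choice of signs $F(a)$ gives the same norm, so the $Y_{T,a}$ are pairwise orthogonal. Call $a$ *live* if $Y_{T,a}\ne0$. Each $T$ has between $1$ and $n$ live assignments.

If $T\subseteq T'$ are small, then $Y_{T,a}$ is the sum of $Y_{T',a'}$ over the extensions $a'$ of $a$. This follows by writing the indicator of $a$ as $(F+\mathbf 1)/2$. By orthogonality, $a$ is live exactly when it has a live extension.

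Fix a block. Starting from $T=\emptyset$, add one of its variables whenever this increases the number of live assignments. The process ends with $|T|\le n-1$. Now each live $a$ has exactly one live extension to $T\cup\{i\}$, for every variable $i$ of the block. These extensions define an assignment $z^a$ to the block.

For a clause with variable set $I$, the assignment $a$ has a live extension to $T\cup I$. This extension satisfies the clause and agrees with $z^a$. So $z^a$ satisfies the block, and by uniqueness it agrees with $z$.

This holds for every live $a$, so the only live value of each variable $i$ is $z_i$. Hence the only live assignment to any small set is the restriction of $z$, and $Z^{(F)}=F(z)Z^{(\mathbf 1)}$ for all $F$. On the support, $h_W(x)$ is therefore a function of the label of $x$. The instance is rigid, and Property (a) applies. ∎

## C Proofs for the Concrete Examples

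### C.1 Masked Self-supervision

*Proof of Theorem 5.* Take a unique formula. Use one unmasked coordinate for each unknown $j$ of (3), and one more, denoted $*$. Let $\lambda$ be their total number, so $d=\lambda+1=O(M)$. The inputs $(x_1,v)$ are
$$(\tfrac12,\lambda e_*),\qquad(\tfrac12,\lambda e_j),\qquad(1,\lambda(e_j+e_*)),\qquad(0,\lambda\beta_t),$$
where $\beta_t$ is the coefficient vector of the $t$-th equation in (3), with all terms moved to one side. Every list contains all $O(M)$ of these inputs. Write $c_*$ and $c_j$ for the columns of $\lambda W$.

The target has $c_*=(1,-1)/2$, $c_j=s^*_j(1,1)/2$ and $a=(1,0)$. It satisfies the norm bounds and has zero loss. The four kinds of inputs have labels $1/4$, $1/4$, $(1+s^*_j)/2$ and $0$. So inputs of the third kind serve as $x^{(0)}$ and $x^{(t)}$.

Conversely, zero loss gives $\|c_*\|^2=\|c_j\|^2=1/2$ and $c_j\perp c_*$. In the plane this forces $c_j=\hat s_jc_0$ for signs $\hat s_j$, where $c_0$ is the column of $\zeta_0$. The last kind of input makes $\hat s$ a solution of (3), so $\hat s=s^*$. Thus $W=OW^*$ for an orthogonal matrix $O$. Every such $W$ has zero loss and satisfies the norm bounds.

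Each resulting predictor is a quadratic form in $W^*v\in\mathbb R^2$, so the predictors span a space of dimension at most $3$. The instance is rigid for large $d$, and Properties (a) and (b) apply. ∎

### C.2 The Examples of Blum and Balcan

*Proof of Theorem 6.* For each task we give an encoding with $d=O(M)$ and $n_E=O(1)$, in which $E_t$ contains $x^{(0)}$ and $x^{(t)}$. Call a list *clean* for a hypothesis if all its inputs have zero loss. We show that every hypothesis with a clean list falls into one of two cases.

1. It gives the same label to all inputs of all clean lists.
2. It defines an assignment $\hat z$ that satisfies $C_t$ for each clean $E_t$. It labels the clean lists as the target for $\hat z$ would, up to one global flip.

**Two-sided disjunctions.** Take features $\top,\bot$ and one feature for each literal. Write $h(a)$ for the status of feature $a$. The gadget $\mathrm{Eq}(a;b_1,\dots,b_q)$ has fresh features $o_1,\dots,o_q$ and the inputs
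$$\{a\},\quad\{b_j\},\quad\{o_j,a\},\quad\{o_j,b_j\}\quad(j\le q),\qquad\{o_1,\dots,o_q\}.$$
Zero loss forces $a$ and all $b_j$ to be non-neutral. Some $o_j$ is also non-neutral, and then $h(a)=h(o_j)=h(b_j)$. Conversely, suppose these features are non-neutral and $h(a)=h(b_j)$ for some $j$. Setting $h(o_j)=h(a)$ for such $j$, and making the other $o_j$ neutral, gives zero loss. Under zero loss, the label of each input is determined by the sign of $a$ or of one $b_j$.

The list $E_t$ contains $\mathrm{Eq}(\top;\ell_{t1},\ell_{t2},\ell_{t3})$. For each variable $i$ of $C_t$, and for $i=i_t$, it also contains
$$\mathrm{Eq}(i;\top,\bot),\quad\mathrm{Eq}(\neg i;\top,\bot),\quad\mathrm{Eq}(\top;i,\neg i),\quad\mathrm{Eq}(\bot;i,\neg i).$$
Put $x^{(0)}=\{\top\}$ and $x^{(t)}=\{i_t\}$. The target makes $\top$ and the true literals positive, and makes $\bot$ and the false literals negative.

If $h(\top)=h(\bot)$, all literals in clean lists have this sign, which is case 1. Otherwise, let $\hat z_i$ be true when $h(i)=h(\top)$. In a clean list, $i$ and $\neg i$ have opposite signs, and some literal of the clause has the sign of $\top$. This is case 2.

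**Co-training.** Use a coordinate $0$ and one coordinate for each variable, and read literals as vectors $\pm e_i$. The list $E_t$ contains
$$(e_0,e_0),\qquad(e_0,\ \ell_{t1}+\ell_{t2}+\ell_{t3}+2e_0).$$
For each variable $i$ of $C_t$, and for $i=i_t$, it also contains
$$(e_0,\ 2e_0+e_i),\qquad(e_0,\ 2e_0-e_i),\qquad(e_i-e_0,\ e_i+e_0).$$
Put $x^{(0)}=(e_0,e_0)$ and $x^{(t)}=(e_{i_t}-e_0,\ e_{i_t}+e_0)$. The target $w_0=1$, $w_i=3z_i/2$ has zero loss and the required labels.

Consider any $w$ and a clean list. If $w_0=0$, the inputs $(e_0,2e_0\pm e_i)$ force $w_i=0$. All labels are then $0$, which is case 1.

If $w_0\ne0$, the input $(e_i-e_0,e_i+e_0)$ forces $|w_i|\ge|w_0|$, and its label is $\mathbf 1[w_i>0]$. Let $\hat z_i$ be true when $w_iw_0>0$. If $\hat z$ violated $C_t$, then
$$w^\top(\ell_{t1}+\ell_{t2}+\ell_{t3}+2e_0)/w_0\le-1,$$
and the two views of the clause input would disagree. So this is case 2.

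**Conclusion.** For part 1, use unique formulas. If $h\in\mathcal H(0)$, every list is clean, and in case 2 we have $\hat z=z$. So only the four stated labelings occur. The instance is rigid for large $d$, and Properties (a) and (b) apply.

For part 2, use $\sigma$-sound formulas, with $p=1/5$ and $\tau=\nu\xi/n_E$ for constants $\nu,\xi$. If $h\in\mathcal H(\tau)$, at most $\xi M$ lists are not clean. In case 2, $\hat z$ is then wrong on at most $\xi M/\sigma$ marks. In either case, $h$ is within error $\nu+\xi+\xi/\sigma$ of one of the four functions. Choose $\nu$ and $\xi$ to make this at most $\eta$, and apply Property (a). ∎
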